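# A Short Proof of the Optimality Bound for Submodular Voltage Control

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Clark, Lee, Bushnell, Kirschen, and Poovendran select capacitor and reactor banks for voltage control by local search. Their main guarantee assumes a linearized grid, an increasing convex voltage penalty, and that each local optimum is cheaper than the opposite configuration. It states that the search with tolerance $\epsilon$ attains a fraction $1/(3+\epsilon)$ of the optimal saving, measured from an upper bound on an extended cost function. We prove this theorem under the same hypotheses with a single application of convexity, and obtain the better constant $1/2$ for every $\epsilon$. The proof needs no matroid, exchange lemma, or result on submodular maximization. For convex penalties that are not monotone, one telescoping sum gives the constant $1/3$ at $\epsilon=0$ under the same assumption on local optima. A 13-bus example shows that, for such penalties, the bound $1/(3+\epsilon)$ can fail when $\epsilon>0$.

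## 1. INTRODUCTION

When bus voltages drift from their reference values, an operator can correct them by switching capacitor and reactor banks. Each switch has a price and affects many buses, and $m$ devices admit $2^m$ configurations. Liu et al. [7] proposed toggling one device at a time, for as long as some toggle lowers the total cost $f$ by more than a fraction $\epsilon$.

Their main guarantee [7, Theorem 2] compares the output $S$ with an optimal configuration $S^*$. Suppose that the voltage penalty is increasing and convex, and that reversing every device at a local optimum raises the cost. Then

$$M-f(S)\ \ge\ \frac{1}{3+\epsilon}\,\bigl(M-f(S^*)\bigr), \tag{1}$$

where $M$ is an upper bound on an extension $\hat f$ of the cost. The proof in [7] passes through submodular maximization over the bases of a matroid.

This paper derives (1) from a symmetry of the linearized model. At each bus, the voltages produced by a configuration and by its opposite have the same sum as the lowest and highest attainable voltages. By convexity, the two configurations together cost no more than the two extremes. The lower extreme costs at most $f(S^*)$ and the upper at most $M$, and the bound follows. Our contributions are these:

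- Under the hypotheses of [7], we prove (1) with $1/2$ in place of $1/(3+\epsilon)$ (Theorem 2). The supermodularity theorem of [7] is not needed, but it follows at once from the same convexity inequality (Theorem 1).
- The simulations in [7] use $\epsilon=0$ and a convex penalty that is not monotone. Under the same assumption on local optima, we prove (1) in this setting too, by one telescoping sum. For $\epsilon>0$ the argument gives an explicit additive error (Theorem 3).
- We show that (1) can fail when the penalty is not monotone and $\epsilon>0$ (Proposition 1).

Earlier work is discussed in Section 2, and Section 3 fixes the model. The proofs are in Section 4, the counterexample in Section 5, and closing remarks in Section 6.

## 2. RELATED WORK

Feige, Mirrokni, and Vondrák [3] showed that the better of a local maximum and its complement attains one third of the maximum of a nonnegative submodular function. Lee et al. [5] proved the exchange inequality $2g(A)\ge g(A\cup C)+g(A\cap C)$ for a submodular function $g$, a locally optimal matroid basis $A$, and any basis $C$. They present a simplified proof due to Vondrák. The argument in [7] combines these two ideas, and it is the shortest earlier route to (1) known to us.

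The voltage control framework was developed further in [6, 8]. We have not consulted the full texts of those two works, and our comparison is with [7] and [5]. Khodabakhsh et al. [4] use a similar matroid reduction for reconfiguring distribution networks.

Several of our ingredients are old. It is standard that a convex function of a nonnegative weighted sum is supermodular [1]. Theorem 2 is an analogue of the folklore fact that a truth assignment or its negation satisfies half the clauses of a formula. Our observation is that the hypotheses of [7] allow this elementary argument. Theorem 3 merges the exchange step of [5] and the complement step of [3] into one sum. Its potential, which adds the values of an upper and a lower sequence, resembles the one in the double greedy analysis of Buchbinder et al. [2].

## 3. SYSTEM MODEL AND PRELIMINARIES

This section recalls the model of [7] and the one fact about convex functions that we use.

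### 3.1 Power System Model

The grid has $n$ buses, with voltage magnitudes $V_i$, reference values $V_i^{\rm ref}$, angle differences $\theta_{ik}$, and line susceptances $B_{ik}$ (zero where there is no line). Changes in reactive power act on the voltages through $\Delta\mathbf v=J^{-1}\Delta\mathbf q$, where the Jacobian

$$J_{ii}=\sum_{k\ne i}B_{ik}(2V_i-V_k\cos\theta_{ik}),\qquad J_{ik}=-V_iB_{ik}\cos\theta_{ik}\quad(k\neq i)$$

is assumed invertible.

A set $\Omega$ of $m\ge1$ buses carries switchable devices. Initially those in $O$ are on and those in $F=\Omega\setminus O$ are off. Turning device $j$ on costs $c_j\ge0$ and changes the voltage at bus $k$ by

$$a_{kj}=(J^{-1})_{kj}\,|\Delta Q_j|.$$

Turning it off costs $b_j\ge0$ and has the opposite effect. The numbers $a_{kj}$ may have either sign.

### 3.2 Background on Convexity

Inequalities between vectors are coordinatewise. We write $d^+=\max(d,0)$ and $d^-=\max(-d,0)$, so that $d=d^+-d^-$. Given a convex penalty $h:\mathbb R\to\mathbb R$ and a weight $\lambda\ge0$, put

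$$H(y)=y_0+\lambda\sum_{k=1}^n h(y_k),\qquad y\in\mathbb R^{n+1}.$$

The slope of a chord of a convex function does not decrease when the chord is moved to the right. Applied in each coordinate, this gives

$$H(y+d)-H(y)\ \le\ H(z+d)-H(z)\qquad\text{for } y\le z,\ d\ge0. \tag{2}$$

## 4. PROPOSED PROOF OF THE OPTIMALITY BOUND

We first write the definitions of [7] in vector form. We then prove the main theorem, treat penalties that are not monotone, and compare the proofs.

### 4.1 Problem Formulation

A *configuration* is the set $X\subseteq\Omega$ of devices that end up on. Its *opposite* is $X^c=\Omega\setminus X$. Let $x(X)\in\mathbb R^{n+1}$ list the switching cost in coordinate $0$, followed by the $n$ resulting deviations from the reference voltages. Set $a_{0j}=c_j$ for $j\in F$ and $a_{0j}=-b_j$ for $j\in O$, and let $a_j=(a_{0j},\dots,a_{nj})$. The state and total cost of $X$ are

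$$x(X)=x(\emptyset)+\sum_{j\in X}a_j,\qquad f(X)=H(x(X)).$$

This is the cost in [7, Eq. (10)]. Let $S^*$ minimize $f$. The coordinatewise minimum and maximum of $x(X)$ over all configurations are

$$\ell=x(\emptyset)-\sum_{j\in\Omega}a_j^-,\qquad u=x(\emptyset)+\sum_{j\in\Omega}a_j^+.$$

The constant $M$ in (1) is defined through the set $\overline\Omega=\{v_{j0},v_{j1}:j\in\Omega\}$, which has an "off" and an "on" symbol for each device. The extended cost of $A\subseteq\overline\Omega$ is

$$\hat f(A)=H\Bigl(\ell+\sum_{j:\,v_{j1}\in A}a_j^+ +\sum_{j:\,v_{j0}\in A}a_j^-\Bigr). \tag{3}$$

This is the definition in [7, Section 4.2], since $\ell_0=0$ and $\ell_k$ is the quantity $-\hat V_k$ there. (The penalties in $f$ and $\hat f$ are summed over the same buses, as the identification of the two costs in [7] requires.)

If $A$ consists of the symbols describing a configuration $X$, the argument of $H$ in (3) is $x(X)$. Thus $\hat f(A)=f(X)$ and $\hat f(\overline\Omega\setminus A)=f(X^c)$.

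Throughout, $M$ is any number with $\hat f(A)\le M$ for all $A\subseteq\overline\Omega$. In particular $f\le M$, and the choices $A=\emptyset$ and $A=\overline\Omega$ give

$$H(\ell)\le M,\qquad H(u)\le M. \tag{4}$$

We record the supermodularity theorem of [7] for completeness. Nothing below depends on it.

**Theorem 1.** *For every convex $h$, the function $\hat f$ is supermodular. That is, $\hat f(A\cup\{v\})-\hat f(A)\le\hat f(A'\cup\{v\})-\hat f(A')$ whenever $A\subseteq A'$ and $v\notin A'$.*

PROOF. Each symbol adds a nonnegative vector to the argument in (3). Apply (2), with $y$ and $z$ the arguments for $A$ and $A'$, and $d$ the vector added by $v$. □

### 4.2 Optimality of the Voltage Control Algorithm

Fix $\epsilon\ge0$. Algorithm 1 of [7] starts from $X=O$. While some device $j$ satisfies $f(X\triangle\{j\})<(1-\epsilon)f(X)$, it replaces $X$ by the symmetric difference $X\triangle\{j\}$. A configuration with no such $j$ is an *$\epsilon$-local optimum*. The hypothesis imposed in [7] is the following.

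**Assumption 1.** *Every $\epsilon$-local optimum $X$ satisfies $f(X)<f(X^c)$.*

The main theorem, with an improved constant, now reads as follows.

**Theorem 2.** *Let $h$ be convex and nondecreasing, let $\epsilon\ge0$, and let Assumption 1 hold. Then the output $S$ of the algorithm satisfies*

$$M-f(S)\ \ge\ \frac12\bigl(M-f(S^*)\bigr)\ \ge\ \frac1{3+\epsilon}\bigl(M-f(S^*)\bigr).$$

PROOF. Each device is on in exactly one of $S$ and $S^c$, so

$$x(S)+x(S^c)=2x(\emptyset)+\sum_{j\in\Omega}a_j=\ell+u.$$

Hence (2), with $y=\ell$, $z=x(S^c)$ and $d=x(S)-\ell$, gives the middle inequality in

$$2f(S)\ \le\ f(S)+f(S^c)\ \le\ H(\ell)+H(u)\ \le\ f(S^*)+M.$$

The first inequality follows from Assumption 1. The last follows from (4), because $\ell\le x(S^*)$ and $H$ is nondecreasing. Subtracting both ends from $2M$ gives the constant $1/2$, and the weaker bound follows since $M\ge f(S^*)$. □

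The proof uses only the property $f(S)\le f(S^c)$ of the output. For a nondecreasing convex penalty, the cheaper of any two opposite configurations therefore meets the bound.

### 4.3 Voltage Control Under Two-Sided Penalties

A penalty that charges for both high and low voltages, like the one simulated in [7], is not monotone. The inequality $H(\ell)\le f(S^*)$ is then unavailable. We use local optimality instead, and approach the two extremes one device at a time.

**Theorem 3.** *Let $h$ be convex and $\delta\ge0$. Suppose that $f(S)\le f(S^c)$ and that $f(S\triangle\{j\})\ge f(S)-\delta$ for all $j\in\Omega$. Then*

$$M-f(S^*)\ \le\ 3\bigl(M-f(S)\bigr)+m\delta.$$

PROOF. Number the devices $1,\dots,m$ so that $S\triangle S^*=\{1,\dots,r\}$. Toggling them in this order leads from $S$ through $S^*$ to $S^c$. Let $d_j=x(S\triangle\{j\})-x(S)$, and define this path and its envelopes by

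$$x^j=x(S)+\sum_{i\le j}d_i,\qquad \ell^j=x(S)-\sum_{i\le j}d_i^-,\qquad u^j=x(S)+\sum_{i\le j}d_i^+.$$

The vectors $\ell^m$ and $u^m$ are the coordinatewise extremes of $x$, so they equal $\ell$ and $u$. Thus $W_j=H(\ell^j)+H(u^j)$ satisfies $W_0=2f(S)$ and, by (4), $W_m\le2M$.

If $\ell^{j-1}\le y\le u^{j-1}$, then

$$H(y+d_j)-H(y)\ \le\ W_j-W_{j-1}. \tag{5}$$

To see this, apply the chord inequality (2) to each coordinate separately. Where $d_j$ is nonnegative, only the upper envelope moves, and the step costs at least as much from $u^{j-1}$ as from $y$. Where $d_j$ is negative, only the lower envelope moves, and the step costs at least as much from $\ell^{j-1}$ as from $y$.

Both $x(S)$ and $x^{j-1}$ lie between $\ell^{j-1}$ and $u^{j-1}$. Sum (5) over $j$, taking $y=x(S)$ for $j\le r$ and $y=x^{j-1}$ for $j>r$. The first $r$ terms on the left are each at least $-\delta$, and the others telescope. Therefore

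$$-r\delta+f(S^c)-f(S^*)\ \le\ W_m-W_0\ \le\ 2\bigl(M-f(S)\bigr).$$

Now use $f(S)\le f(S^c)$ and $r\le m$, and add $M-f(S)$ to both sides. □

Under Assumption 1, Theorem 3 applies to the output of the algorithm with $\delta=\epsilon|f(S)|$. At $\epsilon=0$ it gives (1) for every convex penalty.

For $\epsilon>0$, one can recover (1) by rescaling the stopping rule. Accept a toggle when it saves more than $\frac{\epsilon}{m}(M-f(X))$. If the resulting output satisfies $f(S)\le f(S^c)$, then Theorem 3 with $\delta=\frac\epsilon m(M-f(S))$ is exactly (1).

### 4.4 Comparison With the Earlier Proof

The proof in [7] identifies the configurations with the bases of a partition matroid and shows that $M-\hat f$ is submodular. It then quotes the exchange inequality of [5] and applies submodularity twice more. The simplified proof of the quoted inequality itself uses an exchange bijection, three applications of submodularity, and a telescoping sum.

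Theorem 2 replaces all of this by one identity and one instance of (2). Theorem 3, which drops the monotonicity hypothesis, replaces it by one sum of the inequalities (5). In both proofs, the set $\overline\Omega$ serves only to specify $M$.

## 5. NUMERICAL EXAMPLE

Theorems 2 and 3 establish (1) for the original algorithm when $h$ is nondecreasing or $\epsilon=0$. The following example shows that (1) can fail in the remaining case. In particular, "increasing" in [7] cannot be read as "increasing in the absolute deviation" if (1) is to hold for all $\epsilon$.

**Proposition 1.** *There is a 13-bus system, with $h(t)$ a positive multiple of $|t|$, $\epsilon=1/5$, and $M=\max\hat f$, for which Assumption 1 holds and (1) fails.*

PROOF. Take a star with center $13$, unit susceptances and voltages, and $\cos\theta_{ik}=\gamma\in(0,1)$ on each line. Then $J=\gamma L+2(1-\gamma)D$, where $L$ is the Laplacian and $D$ is the degree matrix, whose trace is $24$.

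The matrix $D^{-1/2}LD^{-1/2}$ is positive semidefinite, with kernel spanned by $D^{1/2}\mathbf 1$. Diagonalizing it shows that $J$ is invertible and that $2(1-\gamma)D^{1/2}J^{-1}D^{1/2}$ tends to the orthogonal projection onto this kernel as $\gamma\to1$. Equivalently, $48(1-\gamma)J^{-1}\to\mathbf 1\mathbf 1^T$.

Place a device at every bus, all initially off. With $s=0.005$, set $V_k^{\rm ref}=1+6s$, $h(t)=|t|/s$, and $\lambda=1/13$. For $j\le12$, let $|\Delta Q_j|=48(1-\gamma)s$ and $c_j=0$. Let $|\Delta Q_{13}|=(1-\gamma)^2$ and $c_{13}=2$. In the limit $\gamma\to1$,

$$f(X)=\bigl|\,|X\setminus\{13\}|-6\,\bigr|+2\,|X\cap\{13\}|.$$

All the vectors $a_j^-$ vanish in the limit, so $M=\max f=8$. Also $f(S^*)=0$.

If $13\in X$, turning that device off saves $2>8/5\ge\epsilon f(X)$. Every $\epsilon$-local optimum therefore omits device $13$. Any $X$ that omits it has $f(X^c)=f(X)+2$, so Assumption 1 holds.

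The initial configuration $\emptyset$ costs $6$. Its neighbors cost $5$ or $8$, and both values exceed $(1-\epsilon)\cdot6=4.8$. The algorithm thus returns $S=\emptyset$, and

$$\frac{M-f(S)}{M-f(S^*)}=\frac14<\frac5{16}=\frac1{3+\epsilon}.$$

These conclusions rest on finitely many strict inequalities between quantities that converge as $\gamma\to1$. They therefore hold for all $\gamma<1$ sufficiently close to $1$. □

The argument in [7] does not appeal to monotonicity, so the example also reveals a gap in it for $\epsilon>0$. The exchange inequality is applied there to $M-\hat f$ with a single tolerance $\epsilon$. The algorithm, however, measures its tolerance relative to $\hat f$, and the error accrues once per exchanged device. Theorem 2 shows that the statement in [7], with $h$ increasing, is nevertheless correct.

## 6. CONCLUSIONS AND FUTURE WORK

For an increasing convex penalty and under Assumption 1, the optimality bound of [7] follows from the symmetry between opposite configurations, and it holds with constant $1/2$. For a general convex penalty, the same assumption gives $1/3$ at $\epsilon=0$, while a positive tolerance calls for an error term or a rescaled stopping rule.

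All of these bounds measure savings from $M$, which may exceed the cost of every realizable configuration. It would be useful to identify conditions on the network under which local search has a guarantee for $f(S)/f(S^*)$ itself.

## 7. REFERENCES

[1] F. Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 6(2–3):145–373, 2013.

[2] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *IEEE Symposium on Foundations of Computer Science (FOCS)*, pages 649–658, 2012.

[3] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153, 2011.

[4] A. Khodabakhsh, G. Yang, S. Basu, E. Nikolova, M. C. Caramanis, T. Lianeas, and E. Pountourakis. A submodular approach for electricity distribution network reconfiguration. *Hawaii International Conference on System Sciences (HICSS)*, 2018. arXiv:1711.03517.

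[5] J. Lee, V. S. Mirrokni, V. Nagarajan, and M. Sviridenko. Maximizing nonmonotone submodular functions under matroid or knapsack constraints. *SIAM Journal on Discrete Mathematics*, 23(4):2053–2078, 2010. The exchange inequality is Lemma 2 of the preprint arXiv:0902.0353.

[6] Z. Liu. *Submodular Optimization for Power System Control and Stability*. PhD thesis, University of Washington, 2018.

[7] Z. Liu, A. Clark, P. Lee, L. Bushnell, D. Kirschen, and R. Poovendran. Towards scalable voltage control in smart grid: A submodular optimization approach. *ACM/IEEE International Conference on Cyber-Physical Systems (ICCPS)*, 2016.

[8] Z. Liu, A. Clark, P. Lee, L. Bushnell, D. Kirschen, and R. Poovendran. Submodular optimization for voltage control. *IEEE Transactions on Power Systems*, 33(1), 2018.
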